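# Distributed mirror descent with randomized rounding for multi-cluster aggregative games without Lipschitz gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash equilibrium seeking is considered for multi-cluster aggregative games on compact convex sets, with an aggregate that is an integer linear map of the strategies. The pseudo-gradient may be unbounded and is controlled only relative to a Bregman divergence. Each agent may use any continuous convex kernel that is continuously differentiable in the interior of its set. A randomized mirror descent algorithm with gradient extrapolation is developed for jointly strongly connected digraphs with column-stochastic weights. Strategies are drawn from finite grids so that the inequality of an exact mirror step survives in expectation, up to a small error. The aggregate is then recovered exactly from finite messages. Under relative Lipschitz continuity with constant $L$ and restricted relative strong monotonicity with constant $\mu$, expected Bregman error $\varepsilon$ is reached with $\mathcal O((L/\mu)\log(1/\varepsilon))$ gradient evaluations per agent, all at feasible profiles. With $m$ agents and mixing time $\tau$, each evaluation costs $\mathcal O(\tau\log 2m)$ communication rounds. Message length is logarithmic in $1/\varepsilon$ under mild Hölder and growth conditions. Merely monotone games are also treated. An example shows that ordinary mirror descent can be frozen by aggregate errors that are exponentially small in $L/\mu$.

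## 1. Introduction

In an aggregative game, each cost depends on the other players only through an aggregate of their strategies. Distributed algorithms for such games replace the aggregate by local estimates (Koshal et al., 2016). Multi-cluster aggregative games (MAGs) add cooperation: the members of a cluster minimize the sum of their costs, and the clusters compete. Linear convergence is known for MAGs with Lipschitz gradients in Euclidean geometry (Chen and Yi, 2024).

Zhu et al. (2026) brought mirror descent and gradient extrapolation to MAGs over time-varying networks. They prove an $\mathcal O(1/k)$ rate for Lipschitz pseudo-gradients that are restricted strongly monotone with respect to a Bregman divergence. They leave open faster rates, limited communication, and weights that are not doubly stochastic. Two further difficulties remain.

First, their two conditions cannot hold together for the entropy on a simplex, the standard reason for using mirror descent. A Lipschitz pseudo-gradient is bounded, whereas the Kullback–Leibler divergence from the equilibrium is not. Second, extrapolating gradients keeps the strategies feasible but not the estimates of the aggregate. Regularity is therefore assumed for all real aggregates, which excludes even a logarithmic price.

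Centralized methods do not need Lipschitz gradients. Relative smoothness suffices for minimization (Birnbaum et al., 2011; Bauschke et al., 2017; Lu et al., 2018), and relative Lipschitz continuity suffices for monotone operators (Cohen et al., 2021). These conditions do not make a gradient error small when the evaluation point is slightly wrong, which is the step on which tracking analyses rest. For a single objective, Chraibi et al. (2024) handle general kernels with a server that exchanges exact vectors. Qiu et al. (2026) handle consensus networks, including nonconvex objectives, under a regularity condition on the kernel.

This paper shows that, for MAGs on compact sets, centralized relative assumptions suffice over a network. The agents play on a grid, where sums can be computed exactly, and they randomize so that the grid does no harm. The contributions are as follows.

- Under relative Lipschitz continuity and restricted relative strong monotonicity on the feasible set alone, linear convergence is proved with step size $1/(4L)$ (Theorem 1). No strong convexity or Hessian condition is placed on the kernels. The networks may be directed, time-varying and only column stochastic. Every message is finite, although its length grows with the accuracy.
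- Without strong monotonicity, the same algorithm attains $\mathcal O(1/k)$ in convex potential games. After regularization, it reaches expected Nash gap $\varepsilon$ in monotone games with $\mathcal O(\varepsilon^{-1}\log(1/\varepsilon))$ gradient evaluations (Theorem 2).
- Accurate estimation does not replace the randomization in ordinary mirror descent. An aggregate error of $e^{-L/(66\mu)}$ can freeze that method far from the equilibrium (Theorem 3).

**Table 1.** Closest results.

| Literature | Problem | Gradient condition | Kernel | Communication | Rate in iterations |
|---|---|---|---|---|---|
| Chen and Yi (2024) | MAG | Lipschitz | Euclidean | Fixed, with coordinators | Linear |
| Zhu et al. (2026) | MAG | Lipschitz | Strongly convex | Time-varying, doubly stochastic | $\mathcal O(1/k)$ |
| Cohen et al. (2021) | Variational inequality | Relative | General | Centralized | Linear |
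| This paper | MAG | Relative | General | Time-varying, column stochastic, finite messages | Linear, randomized |

Several tools are borrowed.

- The extrapolation is that of Malitsky and Tam (2020) and Kotsalis et al. (2022). Anchoring at two points in the mirror space appears in Alacaoglu and Malitsky (2022).
- The minimax argument of Lemma 3 is the "outgoing" argument of Foster and Hart (2021) from calibrated forecasting. It is also related to expected variational inequalities (Zhang et al., 2025).
- Recovering integer sums by rounding a push-sum output (Kempe et al., 2003) is standard.

The new step is to apply the minimax argument to the optimality condition of a mirror step. This makes mirror descent compatible with finite precision for a general kernel.

*Notations.* $\|\cdot\|_p$ is the $\ell_p$ norm, and $S^\circ$ is the interior of a set $S$. Constants in $\mathcal O(\cdot)$ are absolute. $\mathbb E_k$ denotes expectation conditional on the iterates up to time $k$.

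## 2. Problem Formulation

### 2.1 Multi-cluster Aggregative Games

The agents $1,\dots,m$ are partitioned into clusters $\mathcal M^1,\dots,\mathcal M^h$. Agent $j$ chooses $x_j\in\Omega_j\subset\mathbb R^{d_j}$. Write $\Omega=\prod_j\Omega_j$, and let $x^l\in\Omega^l$ collect the strategies of cluster $l$. The aggregate and the cluster costs are
$$
\psi(x)=\sum_{j}A_jx_j\in\mathbb R^d,\qquad f^l(x)=\sum_{j\in\mathcal M^l}f_j(x_j,\psi(x)),
$$
where $f_j$ is private and $A_j$ is an integer matrix. The usual model has $A_j=I$. A Nash equilibrium (NE) is a zero of the Nash gap
$$
\operatorname{Gap}(x)=\sum_{l}\Big(f^l(x)-\min_{u^l\in\Omega^l}f^l(u^l,x^{-l})\Big).
$$
For $j\in\mathcal M^l$, the pseudo-gradient $F=(F_j)_j$ has the block
$$
F_j(x)=\nabla_1f_j(x_j,\psi(x))+A_j^\top\sum_{i\in\mathcal M^l}\nabla_2f_i(x_i,\psi(x)).
$$
Agent $j$ has a kernel $\phi_j$, and $\phi(x)=\sum_j\phi_j(x_j)$.

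**Assumption 1.** Each $\Omega_j$ is compact and convex, with nonempty interior. Each $f^l$ is continuous on $\Omega$ and convex in $x^l$. Each $f_j$ is continuously differentiable near $(x_j,\psi(x))$ for every $x\in\Omega^\circ$. Each $\phi_j$ is convex and continuous on $\Omega_j$, and continuously differentiable on $\Omega_j^\circ$.

A simplex is covered by eliminating one coordinate. For $u\in\Omega$ and $x\in\Omega^\circ$, let
$$
D(u,x)=\phi(u)-\phi(x)-\langle\nabla\phi(x),u-x\rangle .
$$
The arguments are in the opposite order to those of Zhu et al. (2026). The three-point identity reads
$$
\langle\nabla\phi(y)-\nabla\phi(x),y-u\rangle=D(u,y)+D(y,x)-D(u,x).\tag{1}
$$

**Assumption 2.** There is $L>0$ such that, for all $x,y\in\Omega^\circ$ and $u\in\Omega$,
$$
\langle F(y)-F(x),y-u\rangle\le L\big(D(u,y)+D(y,x)+D(u,x)\big).
$$

**Assumption 3.** There are an NE $x^*\in\Omega$ and $0<\mu\le L$ such that $\langle F(x),x-x^*\rangle\ge\mu D(x^*,x)$ for all $x\in\Omega^\circ$.

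**Remark 1.** Assumption 2 without its last term is the relative Lipschitz condition of Cohen et al. (2021). That condition holds when $F$ is $L$-Lipschitz and $\phi$ is 1-strongly convex in the same norm. Assumption 3 follows from the monotonicity assumption of Zhu et al. (2026).

Because of the last term, Assumption 2 also holds whenever all functions $L_0\phi\pm f^l$ are convex. Indeed, apply (1) to $f^l$ with $u$ replaced by $(u^l,y^{-l})$, and bound each divergence of $f^l$ in absolute value by $L_0D$. Summing over $l$ gives Assumption 2 with $L=(2h-1)L_0$.

Some size parameters are needed. Fix $c_j$, $0<r\le1$, $R$ and $\bar A\ge1$ such that:

- $c_j+[-r,r]^{d_j}\subset\Omega_j$;
- $R$ bounds the $\ell_1$ diameter of each $\Omega_j$ and the $\ell_1$ norms of its points;
- $\bar A$ bounds the $\ell_1$ norms of the columns of each $A_j$.

For $0<\eta<1$, set $\Omega_j(\eta)=c_j+(1-\eta)(\Omega_j-c_j)$ and $\Omega(\eta)=\prod_j\Omega_j(\eta)$.

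Let $\omega$ be nondecreasing, with $\omega(t)\ge t$ and $\omega(t)\to0$ as $t\to 0$. It is chosen so that changing one coordinate of $x_j$ by at most $t$ changes $\phi_j$, and the cost of the cluster of $j$, by at most $\omega(t)$. It exists by uniform continuity. A point of $\Omega(\eta)$ can be moved by $\pm r\eta$ in any coordinate without leaving $\Omega$. Convexity therefore gives
$$
\|\nabla\phi_j(x_j)\|_\infty,\ \|F_j(x)\|_\infty\le G(\eta):=\frac{\omega(r\eta)}{r\eta},\qquad x\in\Omega(\eta).\tag{2}
$$
Let $B(\eta)\ge1$ bound all $\|\nabla_2f_j(x_j,\psi(x))\|_\infty$ on the compact set $\Omega(\eta)$.

Finally, let $\Lambda\ge2$ bound $m,d,d_j,\bar A,R,1/r,L$ and $1/L$. The data are called *$\sigma$-tempered*, for $0<\sigma\le1$, if $\omega(t)\le\Lambda t^\sigma$ for $t\le1$ and $B(\eta)\le\Lambda/\eta$. The first condition asks for Hölder continuity of the functions, not of their gradients. Temperedness is used only to count bits.

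### 2.2 Communication Networks

One time-varying digraph connects all agents, and one more connects the agents of each cluster.

**Assumption 4.** In each network, the union of the graphs over every period $[pQ,(p+1)Q)$ is strongly connected. The weight matrices are nonnegative and column stochastic. They have positive diagonals, their off-diagonal nonzero entries correspond to the edges, and all nonzero entries are at least $\gamma>0$.

**Lemma 1.** Under Assumption 4, there is $\tau\ge1$ with the following property. In each network, with $n$ nodes, every product $\Xi$ of $q$ consecutive weight matrices satisfies
$$
\Big|\frac{\Xi_{ji}}{\sum_s\Xi_{js}}-\frac1n\Big|\le3e^{-q/\tau}\qquad\text{for all }i,j .
$$

This is the usual push-sum estimate; see Nedić and Olshevsky (2015). A product of $mQ$ consecutive matrices has all entries at least $\gamma^{mQ}$. Hence the columns of $\Xi$ approach each other geometrically, while its entries stay bounded below. The left side never exceeds one, so the prefactor can be absorbed into $\tau$. For doubly stochastic weights, the estimate quoted as Lemma 1 in Zhu et al. (2026) allows $\tau=4m^2Q/\gamma$.

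Put $\ell=\ln(2m\tau/\gamma)$. The agents know the sizes of their networks and the bounds introduced above. Local arithmetic is exact, and messages are finite bit strings.

## 3. Algorithm Design

Fix $\alpha=1/(4L)$, a parameter $0<\lambda\le1$, and tolerances $1\ge\delta_0\ge\delta_1\ge\dots>0$. Let $\eta_k\le1/4$ be the largest power of $1/2$ such that
$$
60(1+\alpha)\,m\,(R/r)\,\omega(r\eta_k)\le\delta_{k+1},\tag{3}
$$
and set $\eta_{-1}=\eta_0$. The grid of agent $j$ at time $k$ is
$$
\mathcal X_{j,k}=\Omega_j(\eta_k)\cap r\eta_k\mathbb Z^{d_j}.
$$
These grids are finite, lie in $\Omega_j^\circ$, and increase with $k$.

**Algorithm 1** (Randomized mirror descent with gradient extrapolation).

*Initialization.* Choose $x_{j,0}=x_{j,-1}\in\mathcal X_{j,0}$.

*Iteration.* For $k\ge0$, each agent $j\in\mathcal M^l$ performs the following steps.

1. Over the global network, compute the exact sum $z_k=\sum_iA_ix_{i,k}$ by Lemma 2.
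2. Evaluate $\nabla_1f_j$ and $\nabla_2f_j$ at $(x_{j,k},z_k)$. Round the latter to the nearest point of $\frac{\eta_k}{\bar Am}\mathbb Z^d$. Over the cluster network, compute the exact sum $y^l_k$ of the rounded vectors.
3. With $\hat F_{j,-1}=\hat F_{j,0}$, set
$$
\hat F_{j,k}=\nabla_1f_j(x_{j,k},z_k)+A_j^\top y_k^l,\qquad H_{j,k}=\hat F_{j,k}+\lambda(\hat F_{j,k}-\hat F_{j,k-1}),
$$
$$
W_{j,k}(g)=\alpha H_{j,k}+\nabla\phi_j(g)-\tfrac12\nabla\phi_j(x_{j,k})-\tfrac12\nabla\phi_j(x_{j,k-1}).
$$
4. Find a probability distribution $\pi$ on $\mathcal X_{j,k}$ such that
$$
\sum_g\pi(g)\,\langle W_{j,k}(g),g-u_j\rangle\le\frac{\delta_k}{2m}\qquad\text{for all }u_j\in\Omega_j,\tag{4}
$$
and draw $x_{j,k+1}$ from $\pi$.

An exact mirror step anchored at the last two iterates is a point $g$ with $\langle W_{j,k}(g),g-u_j\rangle\le0$ for all $u_j$. No grid point need come close to satisfying this, because $\nabla\phi_j$ may change by a large amount inside one cell. Condition (4) asks for the inequality only on average. The variance of $W_{j,k}(g)$ need not be small, and it does not enter the analysis. The second anchor pays for the last term of Assumption 2.

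**Remark 2.** Step 4 uses no communication and no further gradients of the costs. Suppose that $\Omega_j$ is a box and $\phi_j$ is separable. In each coordinate, one takes the two adjacent grid values between which $W_{j,k}$ changes sign, and randomizes so that $W_{j,k}$ has mean zero. If the sign does not change, one takes the corresponding end of the grid. Thus the rounding is unbiased in the mirror space.

In general, let $g(u)$ be the grid point constructed in Lemma 3. The ellipsoid method with accuracy certificates (Nemirovski et al., 2010) can be applied to the bounded field $u\mapsto W_{j,k}(g(u))$. The weights of the certificate give $\pi$. The theorems below do not depend on how $\pi$ is found.

## 4. Convergence Analysis

### 4.1 Preliminary Results

The first lemma implements Steps 1 and 2. Its number of rounds does not depend on the precision.

**Lemma 2.** Under Assumption 4, suppose that each node of one of the networks holds an integer vector in $[-N,N]^d$, where $N\ge1$. All nodes can compute the exact sum in $q=\lceil\tau\ln(12m^2)\rceil$ rounds, with messages of $\mathcal O(d\,\ell\log 2N)$ bits.

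**Proof.** Add $N$ to every entry and expand it in binary. It suffices to sum all binary digits in parallel, so consider one digit $b_i\in\{0,1\}$ at each of the $n\le m$ nodes.

Run the linear iteration of the network for $q$ rounds on the values $b_i$ and on the constant values $1$. At node $j$, the ratio of the two results is $\sum_i\Xi_{ji}b_i/\sum_i\Xi_{ji}\in[0,1]$. By Lemma 1, $n$ times this ratio differs from $\sum_ib_i$ by at most $3m^2e^{-q/\tau}\le1/4$.

Now round each transmitted number down to a floating-point number, with relative error at most $\xi=1/(16mq)$. All quantities are nonnegative, so each result is multiplied by a factor in $[(1-\xi)^q,1]\subset[1-\frac1{16m},1]$. The estimate of the sum changes by at most $m/(16m-1)\le1/15$. The total error is below $1/2$, and the nearest integer is the exact sum.

Every nonzero transmitted number lies in $[\gamma^q/2,m]$. Its mantissa and exponent therefore need $\mathcal O(\ell)$ bits. $\blacksquare$

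The summands in Step 1 belong to $r\eta_k\mathbb Z^d$, because each $A_j$ is integral. After rescaling, the integers in both steps have size at most $\Lambda^{\mathcal O(1)}B(\eta_k)/\eta_k$. For $\sigma$-tempered data, (3) gives $\log(1/\eta_k)=\mathcal O(\sigma^{-1}\log(\Lambda/\delta_{k+1}))$. Messages in iteration $k$ then have
$$
\mathcal O\big(\sigma^{-1}d\,\ell\log(\Lambda/\delta_{k+1})\big)\ \text{ bits}.\tag{5}
$$
The only error in Step 2 is the initial rounding, so
$$
\|\hat F_{j,k}-F_j(x_k)\|_\infty\le\eta_k/2.\tag{6}
$$

The next lemma shows that Step 4 can always be carried out.

**Lemma 3.** Under Assumption 1, for every map $W:\mathcal X_{j,k}\to\mathbb R^{d_j}$ there is a distribution $\pi$ on $\mathcal X_{j,k}$ with
$$
\max_{u\in\Omega_j}\sum_g\pi(g)\langle W(g),g-u\rangle\le3\eta_kR\max_g\|W(g)\|_\infty .
$$
For $W=W_{j,k}$, the right side is at most $\delta_k/(4m)$.

**Proof.** Write $\eta=\eta_k$ and $c=c_j$. Given $u\in\Omega_j$, let $g(u)$ be a point of $r\eta\mathbb Z^{d_j}$ nearest to $c+(1-2\eta)(u-c)$. Then
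$$
g(u)=c+(1-2\eta)(u-c)+\eta(p-c)
$$
for some $p\in c+[-r,r]^{d_j}\subset\Omega_j$. Convexity gives $g(u)\in\Omega_j(\eta)$, so $g(u)\in\mathcal X_{j,k}$. Also, $\|g(u)-u\|_1\le3\eta R$.

The function $(\pi,u)\mapsto\sum_g\pi(g)\langle W(g),g-u\rangle$ is affine in each argument, and both arguments range over compact convex sets. By the minimax theorem,
$$
\min_\pi\max_u\sum_g\pi(g)\langle W(g),g-u\rangle=\max_u\min_g\langle W(g),g-u\rangle .
$$
Taking $g=g(u)$ proves the first claim.

For the second claim, $x_k$ and $x_{k-1}$ lie in $\Omega(\eta)$, and $G(\eta)\ge1$. Thus (2) and (6) give
$$
\|W_{j,k}(g)\|_\infty\le3\alpha\big(G(\eta)+\tfrac12\big)+2G(\eta)\le5(1+\alpha)G(\eta).
$$
The right side in the lemma is therefore at most $15(1+\alpha)(R/r)\,\omega(r\eta)$. By (3), this is at most $\delta_k/(4m)$. $\blacksquare$

Fix a nonrandom $u\in\Omega$, and define
$$
D_k=D(u,x_k),\qquad \Delta_k=F(x_k)-F(x_{k-1}),\qquad S_k=\tfrac14D(x_k,x_{k-1})-\alpha\langle\Delta_k,x_k-u\rangle .
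$$
Note that $D_{-1}=D_0$ and $S_0=0$.

**Lemma 4.** Under Assumptions 1, 2 and 4, for every $k\ge0$,
$$
S_k\ge-\tfrac14(D_k+D_{k-1}),\tag{7}
$$
$$
\mathbb E_k\big[\alpha\langle F(x_{k+1}),x_{k+1}-u\rangle+D_{k+1}+S_{k+1}\big]\le\tfrac12(D_k+D_{k-1})+\lambda S_k+\delta_k.\tag{8}
$$

**Proof.** Inequality (7) is Assumption 2 with $y=x_k$ and $x=x_{k-1}$, multiplied by $\alpha=1/(4L)$.

Let $\bar H_k=F(x_k)+\lambda\Delta_k$. By (6), each block of $H_k-\bar H_k$ has $\ell_\infty$ norm at most $\frac32\eta_{k-1}$. By (3) and $\omega(t)\ge t$,
$$
\alpha\,|\langle H_k-\bar H_k,x_{k+1}-u\rangle|\le\tfrac32\alpha mR\eta_{k-1}\le\delta_k/2 .
$$
Sum (4) over the agents, replace $H_k$ by $\bar H_k$, and apply (1) at each of the two anchors. This gives
$$
\mathbb E_k\Big[\alpha\langle\bar H_k,x_{k+1}-u\rangle+D_{k+1}+\tfrac12D(x_{k+1},x_k)+\tfrac12D(x_{k+1},x_{k-1})\Big]\le\tfrac12(D_k+D_{k-1})+\delta_k.\tag{9}
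$$
For every realization of $x_{k+1}$,
$$
\begin{aligned}
\langle\bar H_k,x_{k+1}-u\rangle={}&\langle F(x_{k+1}),x_{k+1}-u\rangle-\langle\Delta_{k+1},x_{k+1}-u\rangle\\
&+\lambda\langle\Delta_k,x_k-u\rangle-\lambda\langle\Delta_k,x_k-x_{k+1}\rangle .
\end{aligned}
$$
All iterates are interior feasible profiles, so Assumption 2 applies to the last term:
$$
\alpha\langle\Delta_k,x_k-x_{k+1}\rangle\le\tfrac14\big(D(x_{k+1},x_k)+D(x_k,x_{k-1})+D(x_{k+1},x_{k-1})\big).
$$
Substitute both relations into (9). Since $\lambda\le1$, at least $\frac14D(x_{k+1},x_k)$ remains on the left, and it completes $S_{k+1}$. The remaining multiple of $D(x_{k+1},x_{k-1})$ is nonnegative and is dropped. The terms $\frac\lambda4D(x_k,x_{k-1})$ and $-\lambda\alpha\langle\Delta_k,x_k-u\rangle$ appear on the right, where they form $\lambda S_k$. $\blacksquare$

### 4.2 Main Results

Let $\kappa=L/\mu$.

**Theorem 1.** Under Assumptions 1–4, run Algorithm 1 with
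$$
\lambda=\Big(1+\frac1{8\kappa}\Big)^{-1},\qquad\delta_k=(1-\lambda)\lambda^{2k+1},
$$
and put $C_0=3(D(x^*,x_0)+1)$. Then
$$
\mathbb E\,D(x^*,x_k)\le C_0\lambda^k\qquad\text{for all }k\ge0.
$$
For every $p\in(0,1)$, with probability at least $1-p$, the bound $D(x^*,x_k)\le C_0\lambda^k/p$ holds for all $k$ simultaneously.

Consequently, expected error $\varepsilon\in(0,1]$ is reached with $\mathcal O(\kappa\log(C_0/\varepsilon))$ gradient evaluations per agent and
$$
\mathcal O\big(\kappa\,\tau\log(2m)\log(C_0/\varepsilon)\big)
$$
communication rounds. For $\sigma$-tempered data, each message has $\mathcal O(\sigma^{-1}d\,\ell\log(\Lambda\kappa C_0/\varepsilon))$ bits.

**Proof.** Take $u=x^*$ and $s=\alpha\mu\le1/4$, so that $\lambda=(1+s/2)^{-1}$. Define
$$
V_k=(1+s)D_k+\frac1{2\lambda}D_{k-1}+S_k .
$$
By (7), $V_k\ge\frac34D_k$. Also, $V_0=(\frac32+\frac54s)D_0\le2D_0$. Assumption 3 and (8) give
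$$
\mathbb E_kV_{k+1}\le\Big(\frac12+\frac1{2\lambda}\Big)D_k+\frac12D_{k-1}+\lambda S_k+\delta_k .
$$
The first coefficient equals $1+s/4$. It is at most $\lambda(1+s)$, because $(1+s/4)(1+s/2)\le1+s$. Therefore
$$
\mathbb E_kV_{k+1}\le\lambda V_k+\delta_k .
$$
By the choice of $\delta_k$, the sequence $Z_k=\lambda^{-k}V_k+\lambda^k$ is a nonnegative supermartingale. It satisfies $Z_0\le2D_0+1$ and $D_k\le\frac43\lambda^kZ_k$. Taking expectations proves the first bound. The maximal inequality for nonnegative supermartingales proves the second.

Each iteration uses one gradient evaluation per agent and $2q$ rounds, with $q$ as in Lemma 2. Until $C_0\lambda^k\le\varepsilon$, one has $\log(1/\delta_{k+1})=\mathcal O(\log(\kappa C_0/\varepsilon))$. The message length follows from (5). $\blacksquare$

**Remark 3.** The number of gradient evaluations does not depend on the networks or on $\omega$. It depends on the kernels only through $\kappa$ and $D(x^*,x_0)$. Kernels or costs that are infinite on the boundary, such as the Burg entropy, are covered after shrinking the sets, provided that $x^*$ remains feasible.

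Assumption 3 is now dropped.

**Theorem 2.** Suppose that Assumptions 1, 2 and 4 hold.

(i) Let $F=\nabla P$ on $\Omega^\circ$, where $P$ is convex and continuous on $\Omega$ with minimizer $x^*$. Run Algorithm 1 with $\lambda=1$ and $\delta_k=1/((k+1)(k+2))$. Then $\bar x_K=\frac1K\sum_{k=1}^Kx_k$ satisfies
$$
\mathbb E\,P(\bar x_K)-P(x^*)\le\frac{L\,(6D(x^*,x_0)+4)}{K}.
$$
For $\sigma$-tempered data, messages have $\mathcal O(\sigma^{-1}d\,\ell\log(\Lambda K))$ bits.

(ii) Let $F$ be monotone on $\Omega^\circ$. Suppose that $\max\phi-\min\phi\le\Theta\le\Lambda$, that $|f^l|\le\Lambda$, and that $B(\eta)\le\Lambda/\eta$. For $0<\varepsilon\le\min\{1,L\Theta\}$, Algorithm 1 applied to a regularized game returns $x$ with $\mathbb E\operatorname{Gap}(x)\le\varepsilon$ after
$$
\mathcal O\Big(\frac{L\Theta}{\varepsilon}\log\frac\Lambda\varepsilon\Big)
$$
iterations. Messages have $\mathcal O(d\,\ell\log(\Lambda/\varepsilon))$ bits.

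In both cases, an iteration takes $\mathcal O(\tau\log 2m)$ rounds.

**Proof.** (i) Take $u=x^*$ and $V_k=D_k+\frac12D_{k-1}+S_k$. This is nonnegative by (7), and $V_0=\frac32D_0$. By (8) and convexity,
$$
\mathbb E_k\big[\alpha(P(x_{k+1})-P(x^*))+V_{k+1}\big]\le V_k+\delta_k .
$$
Sum over $k$, use $\sum_k\delta_k=1$, and apply Jensen's inequality. The message length follows from (5).

(ii) Put $\bar\eta=\varepsilon/(8h\Lambda)$, $\Omega'=\Omega(\bar\eta)$ and $\mu=\varepsilon/(8\Theta)\le L$. Define
$$
\tilde\phi_j(x_j)=\phi_j(x_j)+\frac{\Theta}{mR^2}\|x_j-c_j\|_2^2 .
$$
The kernel $\tilde\phi$ has oscillation at most $2\Theta$, and its divergence $\tilde D$ dominates $D$.

Consider the game on $\Omega'$ with costs $f_j+\mu\tilde\phi_j$. Its pseudo-gradient $\tilde F=F+\mu\nabla\tilde\phi$ is continuous on $\Omega'$. Hence there is $\tilde x\in\Omega'$ with $\langle\tilde F(\tilde x),u-\tilde x\rangle\ge0$ for all $u\in\Omega'$, and $\tilde x$ is an NE of this game. By (1), Assumption 2 holds for $\tilde F$ and $\tilde D$ with constant $2L$. Monotonicity of $F$ gives Assumption 3 with constant $\mu$.

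Let $\operatorname{Gap}'$ be the Nash gap of the original costs, with deviations restricted to $\Omega'$. By convexity,
$$
\operatorname{Gap}'(\tilde x)\le\max_{u\in\Omega'}\langle F(\tilde x),\tilde x-u\rangle\le\mu\max_{u\in\Omega'}\langle\nabla\tilde\phi(\tilde x),u-\tilde x\rangle\le2\mu\Theta=\varepsilon/4 .
$$
Replacing a deviation $u^l\in\Omega^l$ by $(1-\bar\eta)u^l+\bar\eta c^l$ increases its cost by at most $2\Lambda\bar\eta$. Thus $\operatorname{Gap}\le\operatorname{Gap}'+\varepsilon/4$ on $\Omega'$.

The argument for (2) bounds $\nabla\phi_j$ and $F_j$ on $\Omega'$ by $2\Lambda/(r\bar\eta)$. Together with the bound on $B$, this shows that all partial derivatives of the cluster costs and kernels are at most $(\Lambda/\varepsilon)^{\mathcal O(1)}$ on $\Omega'$. Two consequences follow.

- $\operatorname{Gap}'$ is Lipschitz on $\Omega'$, with a constant of that size.
- The regularized game is 1-tempered, with its parameters $\Lambda$ and $C_0$ both at most $(\Lambda/\varepsilon)^{\mathcal O(1)}$.

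Finally, $\tilde D(\tilde x,x)\ge\Theta\|x-\tilde x\|_2^2/(mR^2)$ and $\Theta\ge\varepsilon/\Lambda$. An expected Bregman error of $(\varepsilon/\Lambda)^{C}$, for a large enough absolute constant $C$, therefore gives $\mathbb E\operatorname{Gap}'(x)\le\varepsilon/4+\varepsilon/2$. Apply Theorem 1 with $\kappa=16L\Theta/\varepsilon$. $\blacksquare$

One might try to keep the ordinary mirror step and estimate the aggregate to polynomial accuracy. The last theorem shows that an error bound of this kind is insufficient, even for two agents with bounded gradients.

**Theorem 3.** For every $\beta\ge1$, there is a game on $[-1,1]^2$ with two one-agent clusters and $\psi(x)=x_1+x_2$ that has the following properties.

(i) Assumptions 1–3 hold with $L=6$, $\mu=1/(11\beta)$ and $x^*=(1,1)$. The kernels are 1-strongly convex. All first derivatives of costs and kernels on the feasible set are bounded by an absolute constant.

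(ii) At $x=0$, each agent obtains gradient zero if it uses the estimate $\hat z=\psi(x)-e^{-\beta}$ in place of the aggregate.

Hence, with this estimation error, mirror descent started at $0$ stays at $0$ for all step sizes, extrapolation weights and anchors among past iterates.

**Proof.** Let $\varsigma=e^{-\beta}$, and define the kernels by
$$
\phi_j'(t)=t+\beta^{-1}\operatorname{arsinh}(t/\varsigma),\qquad\text{so that}\qquad\phi_j''(t)=1+\frac1{\beta\sqrt{t^2+\varsigma^2}} .
$$
Then $|\phi_j'|\le3$ on $[-1,1]$. Set
$$
N(x)=\sqrt{\varsigma^2+x_1^2+x_2^2+2(x_1-x_2)^2},\qquad P(x)=\frac{N(x)-x_1-x_2}{\beta}+\mu\phi(x),
$$
and $f_j(x_j,z)=P(x_j,z-x_j)$. Since $P$ is symmetric, both costs equal $P(x)$, and $F=\nabla P$. The first derivatives are bounded as claimed.

The quadratic form under the square root has eigenvalues $1$ and $5$, so $0\preceq\nabla^2N\preceq(5/N)I$. Also, $N\ge\sqrt{x_j^2+\varsigma^2}$ for both $j$. Therefore
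$$
\mu\nabla^2\phi\preceq\nabla^2P\preceq6\nabla^2\phi .
$$
Identity (1), applied to $P$, gives Assumption 2. Moreover,
$$
F_j(1,1)\le\beta^{-1}\Big(\frac1{\sqrt2}-1+\frac3{11}\Big)<0 .
$$
So $(1,1)$ minimizes $P$, and the lower Hessian bound gives Assumption 3.

Agent $j$ evaluates $(\nabla_1f_j+\nabla_2f_j)(x_j,\hat z)=\partial_1P(x_j,\hat z-x_j)$. At $x=0$, this equals $\partial_1P(0,-\varsigma)$. It vanishes, because $\partial_1N(0,-\varsigma)=2\varsigma/(2\varsigma)=1$ and $\phi_j'(0)=0$. $\blacksquare$

In this family $\kappa=66\beta$, and the data are 1-tempered with an absolute constant $\Lambda$. To rule out this failure by a bound on the aggregate error, one needs a number of correct digits proportional to $\kappa$. Algorithm 1 uses only $\mathcal O(\log(\kappa/\varepsilon))$ digits.

## 5. Illustrative Example

No simulations are reported. Instead, the assumptions are verified for a market whose pseudo-gradient is unbounded.

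Each agent divides a unit budget among $n\ge2$ goods, so $x_j$ lies in a simplex. Let $z=\sum_jx_j$ and $z^l=\sum_{j\in\mathcal M^l}x_j$. With operations taken coordinatewise, the costs are
$$
f_j(x_j,z)=\langle x_j,\,w_j+\ln z\rangle+\mu\langle x_j,\ln x_j\rangle,\qquad w_j\in\mathbb R^n,\quad\mu\ge0 .
$$
They are undefined if an estimate of $z$ has a negative coordinate. Take $\phi_j(x_j)=\langle x_j,\ln x_j\rangle$, so that $D$ is a sum of Kullback–Leibler (KL) divergences. With the market shares $s^l=z^l/z$,
$$
F_j=w_j+\ln z+s^l+\mu(\ln x_j+\mathbf 1),\qquad j\in\mathcal M^l .
$$
For $h\ge2$, the Jacobian of $F$ is in general not symmetric.

**Proposition 1.** For every partition into clusters, $F$ is monotone, and Assumptions 1 and 2 hold with $L=2+\mu$. If $\mu>0$, Assumption 3 holds with constant $\mu$. The data are $\frac12$-tempered, with $\Lambda$ polynomial in $m$, $n$, $1+\mu$ and $1+\max_j\|w_j\|_\infty$.

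**Proof.** *Monotonicity.* Fix a good $i$ and a direction whose cluster sums for this good are $v^1,\dots,v^h$. Put $T=\sum_lv^l$. The terms $\ln z+s^l$ contribute
$$
\frac1{z_i}\Big(T^2+\sum_l(v^l)^2-T\sum_ls_i^lv^l\Big)
$$
to the quadratic form of the Jacobian. This is nonnegative, since $|\sum_ls_i^lv^l|\le\|v\|_2$. Hence $F-\mu\nabla\phi$ is monotone.

*Assumption 1 and temperedness.* Monotonicity gives convexity of $f^l$ in $x^l$. Since $x_{ji}\le z_i\le m$, the costs are continuous on $\Omega$, the vectors $\nabla_2f_j=x_j/z$ are bounded, and $F_j$ grows at most logarithmically in $1/\min_ix_{ji}$. Integration along coordinate segments gives a modulus of order $t\ln(1/t)$.

*Assumption 2.* By (1) and the log-sum inequality, the terms $\ln z$ and $\mu\ln x_j$ together contribute at most $(1+\mu)(D(u,y)+D(y,x))$. For the shares, put $\theta_i^l=s_i^l(y)-s_i^l(x)\in[-1,1]$. Fenchel's inequality and $e^{-\theta}-1+\theta\le\theta^2$ give, for scalars,
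$$
\theta\,(y-u)\le u\ln(u/y)-u+y+y\theta^2 .
$$
Summing over agents and goods bounds the contribution of the shares by $D(u,y)+\sum_iz_i(y)\max_l(\theta_i^l)^2$. By Pinsker's inequality, the chain rule and the log-sum inequality,
$$
\sum_iz_i(y)\max_l(\theta_i^l)^2\le\tfrac12\sum_iz_i(y)\operatorname{KL}\big(s_i(y)\,\|\,s_i(x)\big)\le\tfrac12D(y,x).
$$
Thus $L=2+\mu$ is valid.

*Assumption 3.* An NE exists by compactness, continuity and convexity. If $\mu>0$, it is interior, because the entropy has slope $-\infty$ at a zero coordinate. Monotonicity of $F-\mu\nabla\phi$ then gives Assumption 3. $\blacksquare$

The grid point nearest to the uniform profile has all coordinates at least $1/(2n)$, when the centers $c_j$ are uniform. Starting there gives $D(x^*,x_0)\le m\ln(2n)$. For $\mu>0$, Theorem 1 yields the contraction factor
$$
\Big(1+\frac{\mu}{16+8\mu}\Big)^{-1},
$$
whatever the numbers of agents, clusters and goods. For $\mu=0$, Theorem 2(ii) applies to every partition.

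For $\mu=0$ and $h=1$, the problem is Shmyrev's program for a linear Fisher market with valuations $e^{-w_j}$. Theorem 2(i) gives the expected error $(12m\ln(2n)+8)/K$. This has the order obtained by Birnbaum et al. (2011) for proportional response with exact public prices. Here it holds over time-varying digraphs with finite messages.

## 6. Conclusion

Randomized rounding of the mirror step allows MAGs on compact sets with integer aggregation maps to be solved over time-varying digraphs under relative assumptions on the feasible set alone. The number of gradient evaluations has the centralized order, for kernels with no Hessian regularity and for unbounded pseudo-gradients. The price is randomization, several communication rounds per iteration, and messages that lengthen with the accuracy. It remains open whether a deterministic method, or messages of bounded length, can achieve the same rates for general kernels.
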